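# Finite-Sample Confidence Limits from the Weighted Lasso Bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaffke's inequality, proved by Vlassis and Thomas, turns a Bayesian bootstrap probability for a bounded mean into a finite-sample p-value. We extend it to independent bounded observations with nuisance parameters of any dimension. We then apply it to fixed-design regression with bounded covariates, independent mean-zero errors with a known bound, and a known bound $q$ on the sparsity. Quantiles of debiased Weighted Lasso Bootstrap draws, moved by an explicit margin that does not depend on the level, are valid confidence limits for every $n\ge50$, every $p$ and every level $\alpha\le1/2$. Under further conditions on the design, variances, penalty and sparsity, the margin is of order $q\log(np)/n$, and the error probability is $\alpha(1+o(1))$ whenever $(q\log(np))^2\log(1/\alpha)=o(n)$. Already for a mean, the exponential law is the only law of iid weights with an exponential moment that has this accuracy.

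## 1 Introduction

We work with the fixed-design linear model

$$Y_i=\boldsymbol x_i'\boldsymbol\beta_0+\epsilon_i,\qquad i=1,\ldots,n,\tag{1}$$

where the errors are independent with mean 0. They need not be symmetric or identically distributed, and the number $p$ of predictors may exceed $n$. Our standing conditions are

$$|x_{ij}|\le1\quad\text{and}\quad|\epsilon_i|\le1\qquad\text{for all }i,j,\tag{2}$$

and, for a known integer $q\ge1$,

$$\boldsymbol\beta_0\text{ has at most }q\text{ non-zero entries.}\tag{3}$$

Any known bounds on the covariates and errors reduce to (2) by rescaling. Without some restriction on the tails, informative finite-sample limits do not exist (Bahadur and Savage, 1956).

Let $W_1,\ldots,W_{n+1}$ be iid standard exponential variables, independent of the data, and let $D_n=\operatorname{diag}(W_1,\ldots,W_n)$. Building on Rubin (1981) and Newton and Raftery (1994), the Weighted Lasso Bootstrap (WLB) of Ng and Newton (2018) draws

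$$\widehat{\boldsymbol\beta}^w\in\arg\min_{\boldsymbol\beta}\ \sum_{i=1}^nW_i(Y_i-\boldsymbol x_i'\boldsymbol\beta)^2+\lambda^w\|\boldsymbol\beta\|_1.\tag{4}$$

We fix $\lambda_n>0$ and a measurable rule for choosing among minimizers. The penalty $\lambda^w$ is the first of $\lambda_n,2\lambda_n,4\lambda_n,\ldots$ at which the chosen minimizer has at most $q$ non-zero entries. If $p\le q$, no doubling occurs and (4) is exactly Ng and Newton's estimator. In that case we also allow $\lambda_n=0$.

Such draws are meant to replace posterior samples (Newton, Polson and Xu, 2021). Ng and Newton (2018, 2022) proved conditional consistency, asymptotic normality and model selection consistency, and Das and Lahiri (2019) proved distributional consistency of a modified scheme. These limit theorems do not say whether a statement to which the draws give probability $1-\alpha$ is wrong with frequency at most $\alpha$. The gap is widest when $\alpha$ is small, as in multiple testing. For studentized means, normal calibration has vanishing relative error when $\log(1/\alpha)=o(n^{1/3})$, and the bootstrap-$t$ does when $\log(1/\alpha)=o(n^{1/2})$ (Fan, Hall and Yao, 2007; Liu and Shao, 2014).

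For a single mean there is now an exact answer. Gaffke (2005) conjectured that an $(n+1)$-th exponential weight makes the Bayesian bootstrap valid at every level, and Vlassis and Thomas (2026) proved it. Ming et al. (2026) showed that the resulting interval is first-order efficient. That theory concerns statistics that are linear in the weights. We extend it to nonlinear statistics such as (4), in which many other parameters are re-estimated in every draw.

Let the target be $\theta=\boldsymbol c'\boldsymbol\beta_0$, and choose any non-zero $\boldsymbol a\in\mathbb R^n$ that depends only on the design. The debiased draw is

$$\theta^w=\boldsymbol c'\widehat{\boldsymbol\beta}^w+\boldsymbol a'D_n(Y-X\widehat{\boldsymbol\beta}^w).\tag{5}$$

This is a weighted form of the correction of Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). Yiu et al. (2023) correct posterior draws in a similar way. If $X$ has full column rank, one may take $\boldsymbol a=X(X'X)^{-1}\boldsymbol c$.

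Let $\kappa^w$ be the minimum of $\boldsymbol v'X'D_nX\boldsymbol v/n$ over unit vectors $\boldsymbol v$ with at most $2q$ non-zero entries. Define the margin

$$\Delta^w=4\|\boldsymbol a\|_\infty W_{n+1}+\frac{q\,(\lambda^w+2r_n+8W_{n+1})\,\|\boldsymbol c-X'D_n\boldsymbol a\|_\infty}{n\kappa^w},\tag{6}$$

where $\Delta^w=\infty$ if $\kappa^w=0$, and

$$r_n=50\left\{\sqrt{2n\log(2p)}+\log(2p)+\sqrt{n\log n}\right\}.$$

The margin does not involve $\alpha$. Our confidence limits are the conditional quantiles

$$\begin{aligned}\underline\theta_\alpha&=\inf\{x:P(\theta^w-\Delta^w\le x\mid\text{data})\ge\alpha\},\\ \overline\theta_\alpha&=\sup\{x:P(\theta^w+\Delta^w\ge x\mid\text{data})\ge\alpha\}.\end{aligned}\tag{7}$$

## 2 Finite-Sample Theory for WLB

We first state a general inequality for exponential weights. It yields the validity of (7). We then show that, under regularity conditions, the limits use asymptotically all of their nominal level, and that this accuracy is special to exponential weights.

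**Notations:** $P_W$ and $\mathbb E_W$ denote probability and expectation over the weights, given the data. For a norm $\|\cdot\|$ on $\mathbb R^d$, the dual norm is $\|\cdot\|_*$. We write $x_+=\max(x,0)$ and $\mathbb E[Z;A]=\mathbb E(Z\mathbb 1_A)$.

Our starting point is the following known result, which is also stated as Theorem 2.1 of Ming et al. (2026).

**Lemma 2.1.** ***(Gaffke's Inequality; Vlassis and Thomas, 2026)*** *Let $\psi_1,\ldots,\psi_n$ be independent of one another and of the weights, with $\psi_i\ge-1$ and $\mathbb E\psi_i\le0$. Then $K_0=P_W\left(\sum_{i=1}^nW_i\psi_i\le W_{n+1}\right)$ satisfies $P(K_0\le\alpha)\le\alpha$ for all $\alpha\in[0,1]$.*

**Theorem 2.1.** ***(Gaffke's Inequality with Nuisance Parameters)*** *Let $n\ge50$, and let $\|\cdot\|$ be any norm on $\mathbb R^d$. Let $(\psi_i,\boldsymbol\xi_i)\in\mathbb R\times\mathbb R^d$, $i=1,\ldots,n$, be independent of one another and of the weights. Suppose that $\mathbb E\psi_i=0$ and that, almost surely,*

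$$|\psi_i|\le1,\qquad\|\boldsymbol\xi_i\|\le1,\qquad\mathbb E_W\Big\|\sum_{i=1}^n(W_i-1)\boldsymbol\xi_i\Big\|\le\rho\tag{8}$$

*for a constant $\rho$. Put*

$$S=\sum_{i=1}^nW_i\psi_i,\qquad\boldsymbol V=\sum_{i=1}^n(W_i\boldsymbol\xi_i-\mathbb E\boldsymbol\xi_i),\qquad r=50\left(\rho+\sqrt{n\log n}\right),$$

*and*

$$K=P_W\left(S\le4W_{n+1},\ \|\boldsymbol V\|\le r+4W_{n+1}\right).\tag{9}$$

*Then $P(K\le\alpha)\le\alpha$ for every $\alpha\in(0,1/2]$.*

**Corollary 2.1.1.** *Let $n\ge50$, and let $\boldsymbol U_1,\ldots,\boldsymbol U_n$ be independent vectors in the Euclidean unit ball of $\mathbb R^d$ with common mean $\boldsymbol\mu$. Suppose that, on this ball, the gradient of a function $T$ is $A$-Lipschitz and has norm at most $B$, where $B>0$. Put $W_\bullet=\sum_{i=1}^nW_i$, $r=50(\sqrt n+\sqrt{n\log n})$, and*

$$\theta^w=T\Big(\sum_{i=1}^n\frac{W_i}{W_\bullet}\boldsymbol U_i\Big),\qquad\Delta^w=\frac{8BW_{n+1}}{W_\bullet}+\frac{2A(r+4W_{n+1})^2}{W_\bullet^2}.$$

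*Then, for every $d$ and every $\alpha\in(0,1/2]$, each limit in (7) misses $T(\boldsymbol\mu)$ with probability at most $\alpha$.*

**Theorem 2.2.** ***(Finite-Sample Validity)*** *Assume (1), (2) and (3), with $n\ge50$. For every $p$, every choice of $\boldsymbol c$, $\boldsymbol a$ and $\lambda_n$ as above, and every $\alpha\in(0,1/2]$,*

$$P(\underline\theta_\alpha>\theta)\le\alpha\qquad\text{and}\qquad P(\overline\theta_\alpha<\theta)\le\alpha.$$

In the next theorem, every quantity except $M$ may depend on $n$.

**Theorem 2.3.** ***(Relative Accuracy)*** *Assume (1), (2) and (3), and put $\ell=\log(np)$. Suppose that, for a constant $M\ge1$:*

*(i) $M^{-1}\|\boldsymbol v\|_2^2\le\|X\boldsymbol v\|_2^2/n\le M\|\boldsymbol v\|_2^2$ whenever $\|\boldsymbol v\|_1\le4\sqrt q\,\|\boldsymbol v\|_2$;*

*(ii) $n\|\boldsymbol a\|_\infty\le M$, $\ n\sum_ia_i^2\,\mathbb E\epsilon_i^2\ge M^{-1}$, and $\|\boldsymbol c-X'\boldsymbol a\|_\infty\le M\sqrt{\ell/n}$;*

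*(iii) $\lambda_n\le M\sqrt{n\ell}$, and either $p\le q$ or $\boldsymbol\beta_0$ has at most $q/(36M^2)$ non-zero entries.*

*If $\alpha=\alpha_n\in(0,1/2]$ satisfies*

$$(q\ell)^2\log(1/\alpha)=o(n),\tag{10}$$

*then $\Delta^w=O_P(q\ell/n)$, and*

$$\frac{P(\underline\theta_\alpha>\theta)}{\alpha}\to1,\qquad\frac{P(\overline\theta_\alpha<\theta)}{\alpha}\to1.$$

**Theorem 2.4.** ***(Necessity of Exponential Weights)*** *Keep $W_{n+1}$ standard exponential, but let $W_1,\ldots,W_n$ be iid from any non-degenerate law on $[0,\infty)$ with mean 1 and a finite exponential moment. Let $\epsilon_i+\pi$ be iid Bernoulli$(\pi)$, where $\pi\in\{1/3,2/3\}$. For $1\le h_n=n^{o(1)}$ and $\gamma\in(0,1)$, put*

$$K^*=P_W\Big(\sum_{i=1}^nW_i\epsilon_i\le h_nW_{n+1}\Big),\qquad\alpha_n=e^{-n^\gamma}.$$

*(a) If the weights are exponential, then $P(K^*\le\alpha_n)/\alpha_n\to1$.*

*(b) Otherwise, let $k\ge2$ be the order of the first cumulant that differs from that of the exponential law. If $\gamma>1-2/k$, the ratio tends to $0$ or to $\infty$. If in addition $k$ is odd, it tends to $\infty$ for one of the two values of $\pi$.*

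**Discussion on Theorem 2.1:** In applications, $\psi_i$ is an influence function and $\boldsymbol V$ collects the empirical quantities that control the remainder of an estimator. The radius $r$ has the size used in ordinary high-probability arguments. The data can leave a ball of this radius with a probability far larger than $\alpha$, so a union bound cannot prove the theorem.

At any single level, one could combine Lemma 2.1 with a confidence set for the nuisance parameters, as in Berger and Boos (1994). The radius of that set grows like $\sqrt{n\log(1/\alpha)}$, and bounding a quadratic remainder over it costs order $\log(1/\alpha)/n$. A shift of that size changes a normal tail probability by a non-negligible factor once $\log(1/\alpha)$ reaches $n^{1/3}$. Theorem 2.1 removes this term, so that one conditional distribution serves at all levels. At conventional levels it does not improve the order of the margin.

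The proof rests on the fact that $\prod_i(1+g_i)$ has two meanings. It is the reciprocal of the Laplace transform $\mathbb E_W\exp(-\sum_iW_ig_i)$, and it is a likelihood ratio for the data when $\mathbb Eg_i=0$. The second meaning is the dual form of empirical likelihood (Owen, 1988; Mykland, 1995). We control the supremum of these ratios over all nuisance directions by an inequality of Vitale (1996). Its connection with suprema of Gaussian likelihoods is developed by Mourtada (2023).

**Discussion on Theorems 2.2 and 2.3:** Theorem 2.2 needs no irrepresentable, minimum-signal, eigenvalue or variance condition. A poor design simply gives a large margin, and any lower bound may replace $\kappa^w$ in (6). The order of the margin in Theorem 2.3 matches, up to replacing $\log p$ by $\log(np)$, the term $q\log p/n$ in the minimax interval length that Cai and Guo (2017) found for Gaussian designs.

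For fixed $p$, condition (10) allows $\log(1/\alpha)=o(n/\log^2n)$. For fixed $\alpha$, it is the usual debiasing condition $q\log(np)=o(\sqrt n)$.

These results concern exact conditional quantiles and do not address Monte Carlo error. The constants are explicit but large, and bounded errors are a stronger assumption than the moment conditions of Ng and Newton (2018).

**Discussion on Theorem 2.4:** First-order theory does not distinguish between weights with mean 1 and variance 1. Tail accuracy determines the whole law. For example, Poisson weights and weights uniform on $\{0,2\}$ both have $k=3$. Both fail to be valid, by an unbounded factor, at levels $e^{-n^\gamma}$ with $\gamma>1/3$.

## 3 Appendix

We use the standard fact that a non-zero linear combination of independent exponential variables has a log-concave density, and hence a log-concave distribution function.

**Lemma 3.1.** *Let $Z$ have a log-concave density $f$, distribution function $F$ and standard deviation at most $\sigma$. Then $f\ge\frac3{16\sigma}\min(F,1-F)$ almost everywhere, and*

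$$P(|Z-\mathbb EZ|\le1)\ge\min\Big(\frac19,\frac3{32\sigma}\Big).$$

*Proof.* Chebyshev's inequality gives $\sup f\ge3/(16\sigma)$. The function $f\circ F^{-1}$ is non-negative and concave on $(0,1)$, because its derivative is $(\log f)'\circ F^{-1}$. Its value at $v$ is therefore at least $\min(v,1-v)\sup f$. This proves the first claim.

Grünbaum's inequality gives $1/e\le F(\mathbb EZ)\le1-1/e$ (see Lovász and Vempala, 2007). If $F$ leaves $[1/4,3/4]$ within distance 1 of $\mathbb EZ$, the probability in question is at least $1/e-1/4>1/9$. Otherwise $f\ge3/(64\sigma)$ on that interval of length 2. □

Until the end of the proof of Theorem 2.1, we assume its conditions and write

$$\omega=\sqrt{n\log n},\qquad\zeta=\frac\omega{4n},\qquad\delta=\frac1{30\sqrt n},\qquad r_1=44\rho+26\omega,\qquad r_2=2\rho+10\omega.$$

Thus $e^{\zeta\omega}=n^{1/4}$, $\zeta<1/4$ and $r-r_1=6\rho+24\omega\ge r_2$. On the set

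$$\mathcal T=\{(t,\boldsymbol u):t\ge0,\ t+\|\boldsymbol u\|_*\le1/4\},$$

define

$$g_i=t\psi_i+\boldsymbol u'\boldsymbol\xi_i,\qquad m_i=\boldsymbol u'\mathbb E\boldsymbol\xi_i,\qquad L(t,\boldsymbol u)=\sum_{i=1}^n\{\log(1+g_i)-m_i\}.$$

Here $|g_i|\le1/4$ and $|m_i|\le1/4$.

Given the data and $(t,\boldsymbol u)$, let $\widetilde P$ make $W_1,\ldots,W_n$ independent exponentials with means $w_i=1/(1+g_i)\le4/3$. Then

$$\frac{dP_W}{d\widetilde P}=\exp\{-L(t,\boldsymbol u)+tS+\boldsymbol u'\boldsymbol V\}.\tag{11}$$

The means $\bar S=\widetilde{\mathbb E}S$ and $\bar{\boldsymbol V}=\widetilde{\mathbb E}\boldsymbol V$ together form the gradient of $L$. Put $N=|S-\bar S|+\|\boldsymbol V-\bar{\boldsymbol V}\|$.

**Lemma 3.2.** *For every $(t,\boldsymbol u)\in\mathcal T$, we have $\widetilde{\mathbb E}e^{3\zeta N}\le e^{\zeta(4\rho+23\omega)}$.*

*Proof.* Write $W_i=w_iE_i$ with standard exponentials $E_i$. For fixed data, the map $\boldsymbol w\mapsto\mathbb E\|\sum_iw_i(E_i-1)\boldsymbol\xi_i\|$ is convex, so its maximum over $[0,4/3]^n$ is attained at a vertex. At a vertex it is at most $4\rho/3$, by Jensen's inequality and (8). Hence $\widetilde{\mathbb E}N\le\frac43(\rho+\sqrt n)$.

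The variable $N$ is $(8/3)$-Lipschitz in each $E_i$. By symmetrization, each of its Doob martingale differences has conditional moment generating function at $3\zeta$ bounded by

$$\mathbb E\cosh(8\zeta|E_1-E_2|)=(1-64\zeta^2)^{-1}.$$

Since $64\zeta^2=4(\log n)/n\le0.32$, this is at most $e^{5(\log n)/n}$. Therefore $\widetilde{\mathbb E}e^{3\zeta N}\le n^5e^{4\zeta(\rho+\sqrt n)}$. Finally, $n^5=e^{20\zeta\omega}$ and $4\sqrt n\le3\omega$. □

The next lemma bounds $K$ from below for each data set. Let $K_1=P_W(S\le4W_{n+1})$.

**Lemma 3.3.** *Let $(t,\boldsymbol u)$ maximize $L(t,\boldsymbol u)-r_1\|\boldsymbol u\|_*$ over $\mathcal T$. Then:*

*(a) $K\ge\delta\exp\{-L(t,\boldsymbol u)+(r_1-r_2)\|\boldsymbol u\|_*\}$;*

*(b) if $\|\boldsymbol u\|_*\le\zeta$, then $K_1\le(1+\delta)K$.*

*Proof.* By first-order optimality, $(t,\boldsymbol u)$ also maximizes over $\mathcal T$ the function obtained by replacing $L$ with its linearization at that point. Thus

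$$\Gamma:=t\bar S+\boldsymbol u'\bar{\boldsymbol V}-r_1\|\boldsymbol u\|_*=\tfrac14\max(0,\bar S,\|\bar{\boldsymbol V}\|-r_1).\tag{12}$$

Integrating out $W_{n+1}$ in (9) and using (11),

$$K=e^{-L}\,\widetilde{\mathbb E}\exp\left\{tS+\boldsymbol u'\boldsymbol V-\tfrac14\max(0,S,\|\boldsymbol V\|-r)\right\}.$$

On the event $\{|S-\bar S|\le1,\ N\le r_2\}$, equation (12) gives

$$tS+\boldsymbol u'\boldsymbol V\ge\Gamma+(r_1-r_2)\|\boldsymbol u\|_*-\tfrac14,\qquad\tfrac14\max(0,S,\|\boldsymbol V\|-r)\le\Gamma+\tfrac14.$$

Lemma 3.1 gives $\widetilde P(|S-\bar S|\le1)\ge9/(128\sqrt n)$, which also holds trivially if all $\psi_i=0$. Lemma 3.2 gives $\widetilde P(N>r_2)\le n^{-7/4}$. Part (a) follows because, for $n\ge50$,

$$e^{-1/2}\Big(\frac9{128\sqrt n}-n^{-7/4}\Big)\ge\delta.$$

For (b), we first claim that $\|\bar{\boldsymbol V}\|\le r_1+\bar S_+$. Otherwise $4\Gamma=\|\bar{\boldsymbol V}\|-r_1>\bar S_+$. Since $\|\boldsymbol u\|_*<1/4$, equation (12) would then give the contradiction

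$$\Gamma\le\left(\tfrac14-\|\boldsymbol u\|_*\right)\bar S_++4\Gamma\|\boldsymbol u\|_*<\Gamma.$$

It follows that $\|\boldsymbol V\|-S_+\le r_1+N$. Moreover,

$$tS+\boldsymbol u'\boldsymbol V-\tfrac14S_+\le\|\boldsymbol u\|_*(\|\boldsymbol V\|-S_+).$$

Hence

$$\begin{aligned}K_1-K&\le\mathbb E_W\left[e^{-S_+/4};\ \|\boldsymbol V\|-S_+>r\right]\\&\le e^{-L+r_1\|\boldsymbol u\|_*}\,\widetilde{\mathbb E}\left[e^{\zeta N};\ N>r-r_1\right]\\&\le e^{-L+r_1\|\boldsymbol u\|_*}\,e^{-2\zeta(r-r_1)}\,e^{\zeta(4\rho+23\omega)}.\end{aligned}$$

Dividing by the bound in (a),

$$\frac{K_1-K}K\le\delta^{-1}e^{-\zeta(6\rho+15\omega)}\le\delta^{-1}n^{-15/4}\le\delta.\qquad\square$$

We next bound the cost of choosing $(t,\boldsymbol u)$ after seeing the data.

**Lemma 3.4.** *For every $s>0$,*

$$\mathbb E\sup\left\{e^{L(t,\boldsymbol u)}:(t,\boldsymbol u)\in\mathcal T,\ \|\boldsymbol u\|_*\le s\right\}\le2n\,e^{21s\rho}.$$

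*Proof.* Rounding $t$ down to the grid $\{j/(4n):0\le j<n\}$ stays within $\mathcal T$ and changes $L$ by at most $1/3$. It therefore suffices to prove the bound $e^{21s\rho}$ for fixed $t$. The supremum is then over the ball $\|\boldsymbol u\|_*\le\min(s,1/4-t)$.

Let $(\psi_i^\circ,\boldsymbol\xi_i^\circ)$ be an independent copy of the data, with corresponding $g_i^\circ$, and set

$$\vartheta_i(\boldsymbol u)=\frac{g_i-g_i^\circ}{1+m_i}\in\Big[-\frac23,\frac23\Big].$$

Since $e^{-m}\le1/(1+m)$ and $\mathbb Eg_i^\circ=m_i$,

$$e^{L}\le\prod_i\frac{1+g_i}{1+m_i}=\mathbb E\Big[\prod_i\{1+\vartheta_i(\boldsymbol u)\}\,\Big|\,\text{data}\Big].$$

Exchanging observation $i$ with its copy changes the sign of $\vartheta_i(\boldsymbol u)$ for all $\boldsymbol u$. So, with independent standard normal variables $Z_i$, Jensen's inequality gives

$$\mathbb E\sup_{\boldsymbol u}e^L\le\mathbb E\sup_{\boldsymbol u}\prod_i\{1+\operatorname{sgn}(Z_i)\vartheta_i(\boldsymbol u)\}.\tag{13}$$

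Condition on both samples, and let $\mu_i(\boldsymbol u)=\Phi^{-1}\{(1+\vartheta_i(\boldsymbol u))/2\}$, where $\Phi$ is the standard normal distribution function. Then

$$\mathbb E\left[e^{\mu_iZ_i-\mu_i^2/2}\,\middle|\,\operatorname{sgn}Z_i\right]=1+\operatorname{sgn}(Z_i)\vartheta_i.$$

Vitale (1996) proved that a bounded centered Gaussian process $\{H_{\boldsymbol u}\}$ satisfies

$$\mathbb E\exp\sup_{\boldsymbol u}\left(H_{\boldsymbol u}-\tfrac12\operatorname{Var}H_{\boldsymbol u}\right)\le\exp\mathbb E\sup_{\boldsymbol u}H_{\boldsymbol u}.$$

By this result and Jensen's inequality, the conditional expectation of the supremum on the right of (13) is at most $\exp\{\mathbb E_Z\sup_{\boldsymbol u}\sum_i\mu_i(\boldsymbol u)Z_i\}$.

It remains to bound this Gaussian average. The map $\vartheta\mapsto\Phi^{-1}\{(1+\vartheta)/2\}$ is $2.07$-Lipschitz on $[-2/3,2/3]$, and

$$\nabla\vartheta_i=\frac{\boldsymbol\xi_i-\boldsymbol\xi_i^\circ-\vartheta_i\,\mathbb E\boldsymbol\xi_i}{1+m_i}.$$

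As $2.07\cdot\frac43\sqrt{22/9}<4.32$, two points $\boldsymbol u$ and $\boldsymbol u+\boldsymbol v$ of the ball satisfy

$$|\mu_i(\boldsymbol u+\boldsymbol v)-\mu_i(\boldsymbol u)|^2\le4.32^2\left\{(\boldsymbol v'\boldsymbol\xi_i)^2+(\boldsymbol v'\boldsymbol\xi_i^\circ)^2+(\boldsymbol v'\mathbb E\boldsymbol\xi_i)^2\right\}.$$

By the Sudakov–Fernique comparison, the Gaussian average is at most

$$4.32\,s\Big\{\mathbb E_Z\Big\|\sum_iZ_i\boldsymbol\xi_i\Big\|+\mathbb E_Z\Big\|\sum_iZ_i\boldsymbol\xi_i^\circ\Big\|+\mathbb E_Z\Big\|\sum_iZ_i\,\mathbb E\boldsymbol\xi_i\Big\|\Big\}.$$

The difference of two independent standard exponentials has the law of $\sqrt{2W_1}\,Z_1$, and $\mathbb E\sqrt{2W_1}=\sqrt{\pi/2}$. Hence (8) and Jensen's inequality bound each of the first two terms by $2\sqrt{2/\pi}\,\rho\le1.6\rho$. The third is at most the expectation of the first. The total is at most $4.32\cdot4.8\,s\rho\le21s\rho$. □

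**Lemma 3.5.** *If $K_0\le0.51$, then $K_1\ge(1+3\delta)K_0$.*

*Proof.* Let $H$ be the conditional distribution function of $S-W_{n+1}$, so that $H(0)=K_0$. Its standard deviation is at most $\sqrt{n+1}$. If $H(4)\ge2/3$, then $H(4)-H(0)\ge0.3K_0$. Otherwise $\min(H,1-H)\ge K_0/2$ on $[0,4]$, and Lemma 3.1 applies. In both cases,

$$H(4)-H(0)\ge\frac{3K_0}{8\sqrt{n+1}}.$$

Comparing Laplace transforms shows that $4W_{n+1}$ has the law of $W_{n+1}+4BE$, where $B$ is Bernoulli$(3/4)$, $E$ is standard exponential, and all are independent. Therefore

$$K_1=\tfrac14H(0)+\tfrac34\,\mathbb EH(4E)\ge K_0+\frac3{4e}\{H(4)-H(0)\}\ge\Big(1+\frac1{10\sqrt n}\Big)K_0.\qquad\square$$

These lemmas combine to give the main inequality.

*Proof of Theorem 2.1.* Suppose that $K\le\alpha$, and let $(t,\boldsymbol u)$ be as in Lemma 3.3.

If $\|\boldsymbol u\|_*\le\zeta$, then $K_0\le K_1\le(1+\delta)\alpha\le0.51$. Lemma 3.5 gives

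$$K_0\le\frac{1+\delta}{1+3\delta}\,\alpha\le(1-\delta)\alpha.$$

By Lemma 2.1, this has probability at most $(1-\delta)\alpha$.

Otherwise $j\zeta<\|\boldsymbol u\|_*\le2j\zeta$ for some integer $j\ge1$, and Lemma 3.3(a) gives

$$e^{L(t,\boldsymbol u)}\ge\frac\delta\alpha\,e^{j\zeta(42\rho+16\omega)}.$$

Apply Markov's inequality and Lemma 3.4 with $s=2j\zeta$. The probability that this happens for some $j$ is at most

$$\frac{2n\alpha}\delta\sum_{j\ge1}n^{-4j}\le\frac{2.01\,\alpha}{\delta n^3}\le\delta\alpha,$$

where the last step uses $n\ge50$. The two probabilities add up to at most $\alpha$. □

The remaining proofs use the following consequence of (7):

$$\underline\theta_\alpha>\theta\quad\Longleftrightarrow\quad P_W(\theta^w-\Delta^w\le\theta)<\alpha.\tag{14}$$

Statements about upper limits follow by changing signs, so we treat only lower limits.

*Proof of Corollary 2.1.1.* Take $\boldsymbol\xi_i=(\boldsymbol U_i-\boldsymbol\mu)/2$ and $\psi_i=\nabla T(\boldsymbol\mu)'\boldsymbol\xi_i/B$. Then (8) holds for the Euclidean norm with $\rho=\sqrt n$. Taylor's formula gives

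$$\theta^w-T(\boldsymbol\mu)\le\frac{2BS}{W_\bullet}+\frac{2A\|\boldsymbol V\|_2^2}{W_\bullet^2}.$$

On the event in (9), this is at most $\Delta^w$. Now apply (14) and Theorem 2.1. □

*Proof of Theorem 2.2.* Put $b=\|\boldsymbol a\|_\infty$, $\psi_i=a_i\epsilon_i/b$ and $\boldsymbol\xi_i=\epsilon_i\boldsymbol x_i$, and use the maximum norm. Then $\boldsymbol V=X'D_n\boldsymbol\epsilon$.

For $|s|<1$, we have $\log\mathbb Ee^{s(W_1-1)}\le s^2/\{2(1-|s|)\}$. The maximal inequality for sub-gamma variables (Boucheron, Lugosi and Massart, 2013, Corollary 2.6) therefore gives (8) with $\rho=\sqrt{2n\log(2p)}+\log(2p)$. Thus $r=r_n$.

Let $\boldsymbol h=\widehat{\boldsymbol\beta}^w-\boldsymbol\beta_0$. From (5),

$$\theta^w-\theta=bS+(\boldsymbol c-X'D_n\boldsymbol a)'\boldsymbol h.\tag{15}$$

The Karush–Kuhn–Tucker (KKT) conditions give $\|X'D_nX\boldsymbol h\|_\infty\le\lambda^w/2+\|\boldsymbol V\|_\infty$. Since $\boldsymbol h$ has at most $2q$ non-zero entries,

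$$\frac{n\kappa^w}{2q}\|\boldsymbol h\|_1^2\le\boldsymbol h'X'D_nX\boldsymbol h\le\|\boldsymbol h\|_1\Big(\frac{\lambda^w}2+\|\boldsymbol V\|_\infty\Big).$$

Hence, when $\kappa^w>0$,

$$\|\boldsymbol h\|_1\le\frac{q(\lambda^w+2\|\boldsymbol V\|_\infty)}{n\kappa^w}.\tag{16}$$

By (6), (15) and (16), the event in (9) implies $\theta^w-\Delta^w\le\theta$. So, by (14), $\underline\theta_\alpha>\theta$ implies $K<\alpha$. Theorem 2.1 completes the proof. □

For Theorem 2.3 we need a matching lower bound on the error probability. We begin with the linear statistic. Write $F(x)=P_W(S\le x)$ and $Q=\sum_i\psi_i^2$.

**Lemma 3.6.** *Let the $\psi_i$ be independent, with mean 0, $|\psi_i|\le1$ and $\mathbb EQ\ge2vn$ for a fixed $v>0$. Let $\alpha=\alpha_n\le1/2$ satisfy $\log(1/\alpha)=o(n)$, and put*

$$\tau=8\sqrt{\frac{\log(16/\alpha)}{vn}}.$$

*For each $\eta\in(0,1/4)$ and all large $n$, there is an event $\mathcal E$, determined by the data, with $P(\mathcal E)\ge(1-4\eta)\alpha$, on which*

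$$Q\ge vn\qquad\text{and}\qquad F(x)\le(1-2\eta)\alpha e^{\tau x}\quad\text{for all }x\ge0.\tag{17}$$

*Proof.* Lemma 2.1, applied to $-\psi_i$ at level $1-\alpha'$, gives

$$P\{P_W(S<-W_{n+1})<\alpha'\}\ge\alpha'.$$

Take $\alpha'=(1-\eta)(1-3\eta)\alpha$ and $A=\log(1/\eta)$. Note that $P_W(S<-W_{n+1})\ge(1-\eta)F(-A)$. Also, $P(Q<vn)\le e^{-2v^2n}=o(\alpha)$ by Hoeffding's inequality. Thus

$$\mathcal E=\{F(-A)\le(1-3\eta)\alpha,\ Q\ge vn\}$$

has the required probability.

On $\mathcal E$, choose $x_0\ge-A$ with $F(x_0)=F_0:=(1-3\eta)\alpha$. Put $t=\sqrt{\log(4/F_0)/Q}$, so that $t\le\tau/8\le1/4$ for large $n$. Under $\widetilde P$ with parameter $(t,\boldsymbol0)$, the variable $S$ has the law that

$$\sum_i\frac{W_i\psi_i}{1+t\psi_i}\le S-\frac{4t}5\sum_iW_i\psi_i^2$$

has under $P_W$. A Chernoff bound gives $P_W(\sum_iW_i\psi_i^2\le Q/2)\le e^{-Q/8}\le F_0/2$ for large $n$. Hence $\widetilde P(S\le x_0-2tQ/5)\ge F_0/2$. Moreover,

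$$\mathbb E_W\Big(\frac{d\widetilde P}{dP_W}\Big)^2=\prod_i\frac{(1+t\psi_i)^2}{1+2t\psi_i}\le e^{2t^2Q}.$$

By the Cauchy–Schwarz inequality,

$$F(x_0-2tQ/5)\ge\tfrac14F_0^2e^{-2t^2Q}=F_0e^{-3t^2Q}.$$

Since $\log F$ is concave, its slope to the right of $x_0$ is at most $7.5t\le\tau$. Therefore $F(x)\le F_0e^{\tau(x+A)}$ for all $x\ge0$. As $\tau A\to0$, this proves (17). □

We now return to the regression problem. Keep $b$, $\psi_i$ and $\boldsymbol h$ from the proof of Theorem 2.2, and define $R$ by

$$\theta^w-\Delta^w-\theta=b(S-R).$$

Write $L(t)=\sum_i\log(1+t\psi_i)$. For $0\le t\le1/4$, define a joint law $P_t$ of the data and the weights by

$$\frac{dP_t}{dP}=e^{2L(t)-tS}.\tag{18}$$

Under $P_t$, the pairs $(\epsilon_i,W_i)$ remain independent. The law of $\epsilon_i$ is multiplied by $1+t\psi_i$, and given $\epsilon_i$ the weight $W_i$ is exponential with mean $1/(1+t\psi_i)$. The two changes cancel in weighted averages: for bounded $f$,

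$$\mathbb E_t\{W_if(\epsilon_i)\}=\mathbb Ef(\epsilon_i).\tag{19}$$

As a result, the remainder keeps its ordinary size under every $P_t$.

**Lemma 3.7.** *Under the conditions of Theorem 2.3, $\Delta^w=O_P(q\ell/n)$. Moreover, there are an event $\mathcal G$ with $P(\mathcal G^c)=o(\alpha^2)$ and a constant $C_1=C_1(M)$ such that, for large $n$,*

$$P_t\left(R>C_1q(\ell+y),\ \mathcal G\right)\le e^{-y}\qquad\text{for all }y\ge0\text{ and }0\le t\le1/4.$$

*Proof.* Let $G$ be the largest of $W_{n+1}$ and the absolute values of the entries of

$$X'D_n\boldsymbol\epsilon,\qquad X'(D_n-I)\boldsymbol a/b,\qquad X'(D_n-I)X.$$

Each entry has the form $\sum_i\{W_if_i(\epsilon_i)-\mathbb Ef_i(\epsilon_i)\}$ with $|f_i|\le1$. By (19), it is a sum of independent centered variables under $P_t$, with uniformly sub-exponential tails. Bernstein's inequality gives a universal $c_0>0$ such that

$$P_t(G>x)\le7p^2e^{-c_0x^2/n},\qquad0\le x\le n.\tag{20}$$

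Let $\mathcal G=\{G\le n/(32Mq)\}$. By (10) and (20), $P(\mathcal G^c)=o(\alpha^2)$. On $\mathcal G$, condition (i) holds for $D_n^{1/2}X$ with $2M$ in place of $M$. In particular, $\kappa^w\ge1/(2M)$.

We claim that $\lambda^w\le\max(\lambda_n,8G)$ on $\mathcal G$. This is clear if $p\le q$. Otherwise we use the sparsity argument of Bickel, Ritov and Tsybakov (2009). Let $J$ be the support of $\boldsymbol\beta_0$, and let $\boldsymbol\beta_0+\boldsymbol v$ be a minimizer at some penalty $\lambda\ge4G$. The KKT conditions give

$$\boldsymbol v'X'D_nX\boldsymbol v\le\tfrac34\lambda\|\boldsymbol v_J\|_1-\tfrac14\lambda\|\boldsymbol v_{J^c}\|_1.$$

Hence $\|\boldsymbol v\|_1\le4\sqrt{|J|}\,\|\boldsymbol v\|_2$, and consequently

$$\boldsymbol v'X'D_nX\boldsymbol v\le\frac{9M|J|\lambda^2}{8n}.$$

At each selected index $j$, the KKT conditions also give $|(X'D_nX\boldsymbol v)_j|\ge\lambda/4$. If $q+1$ indices were selected, the upper eigenvalue bound would give

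$$\frac{(q+1)\lambda^2}{16}\le2Mn\,\boldsymbol v'X'D_nX\boldsymbol v\le\frac94M^2|J|\lambda^2.$$

This contradicts (iii). So the doubling stops no later than the first penalty that is at least $4G$, which proves the claim.

Below, $C$ denotes constants depending only on $M$. Condition (ii) implies $b\ge1/(n\sqrt M)$, so

$$\|\boldsymbol c-X'D_n\boldsymbol a\|_\infty/b\le C\sqrt{n\ell}+G.$$

Also $r_n\le C\sqrt{n\ell}$ for large $n$. By (6), (15) and (16), on $\mathcal G$,

$$\max(R,\Delta^w/b)\le Cq(\ell+G^2/n)+4W_{n+1}.$$

Both assertions now follow from (20), because $W_{n+1}$ is standard exponential under every $P_t$. □

*Proof of Theorem 2.3.* By Theorem 2.2, the ratio is at most 1, so only a lower bound is needed. Condition (ii) gives $\mathbb EQ\ge n/M^3$. Fix $\eta\in(0,1/4)$, and take $\tau$ and $\mathcal E$ from Lemma 3.6 with $v=1/(2M^3)$. By (10), $\tau q\ell\to0$.

Let $R_0=11C_1q\ell$. For large $n$, Lemma 3.7 gives

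$$\mathbb E_t\left[e^{\tau R};\ R>R_0,\ \mathcal G\right]\le e\int_{10\ell}^\infty e^{-y/2}\,dy\le n^{-4},\qquad0\le t\le\tau.\tag{21}$$

On $\mathcal E$, (17) gives $F(R_0)\le(1-\eta)\alpha$ and $K_1\le\alpha$ for large $n$. Lemma 3.3(a), applied with all $\boldsymbol\xi_i=\boldsymbol0$, shows that the maximizer $\hat t$ of $L$ on $[0,1/4]$ satisfies $e^{L(\hat t)}\ge\delta/\alpha$. If $\hat t>\tau$, then $L'(\tau)\ge0$ and $L''\le-16Q/25$, so

$$L(\tau)\ge\tfrac8{25}\tau^2vn\ge\log(1/\alpha).$$

In either case, after rounding down, some multiple $t$ of $1/(4n)$ in $[0,\tau]$ satisfies $e^{L(t)}\ge\delta/(2\alpha)$.

Put $\Pi=P_W(S\le R,\ R>R_0)$. Summing over these at most $n$ values of $t$, and using (18) and (21),

$$\begin{aligned}\mathbb E[\Pi;\mathcal E]&\le P(\mathcal G^c)+\sum_t\mathbb E_t\Big[e^{-2L(t)+tS};\ e^{L(t)}\ge\frac\delta{2\alpha},\ S\le R,\ R>R_0,\ \mathcal G\Big]\\&\le o(\alpha^2)+n\Big(\frac{2\alpha}\delta\Big)^2n^{-4}=o(\alpha^2).\end{aligned}$$

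By Markov's inequality, $P(\mathcal E,\ \Pi\ge\eta\alpha)=o(\alpha)$. On the rest of $\mathcal E$,

$$P_W(S\le R)\le F(R_0)+\Pi<\alpha,$$

which by (14) means that $\underline\theta_\alpha>\theta$. Thus the lower limit of the ratio is at least $1-4\eta$. Let $\eta\to0$. □

*Proof of Theorem 2.4.* For (a), take $\psi_i=\epsilon_i$. Since $K^*\ge K_0$, Lemma 2.1 bounds the ratio by 1. On the event $\mathcal E$ of Lemma 3.6, we have $K^*\le(1-2\eta)\alpha_n/(1-\tau h_n)\le\alpha_n$ for large $n$, because $\tau h_n\to0$. Letting $\eta\to0$ proves (a).

For (b), the cumulant generating function of the weights satisfies

$$\Lambda(s)=-\log(1-s)+b_ks^k+O(s^{k+1}),\qquad b_k\ne0.$$

Let $\nu$ be the proportion of positive errors, and define

$$J(\nu)=\sup_t\left\{-\nu\Lambda(-t(1-\pi))-(1-\nu)\Lambda(t\pi)\right\}.$$

By the implicit function theorem, $J$ and the maximizer $t(\nu)$ are analytic near $\pi$. With $\sigma_W^2=\operatorname{Var}W_1$,

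$$t(\nu)\sim\frac{\nu-\pi}{\sigma_W^2\pi(1-\pi)},\qquad J(\nu)\sim\frac{(\nu-\pi)^2}{2\sigma_W^2\pi(1-\pi)}.$$

For exponential weights, the supremum equals the binomial rate function

$$I(\nu)=\nu\log\frac\nu\pi+(1-\nu)\log\frac{1-\nu}{1-\pi}.$$

We claim that

$$J(\nu)-I(\nu)\sim C_\pi(\nu-\pi)^k,\qquad C_\pi\ne0.\tag{22}$$

For $k=2$, this holds because $\sigma_W^2\ne1$. For $k\ge3$, evaluate the two objectives at each other's maximizers, which are asymptotically equal. This gives

$$C_\pi=-\frac{b_k(-1)^k\,\mathbb E\epsilon_1^k}{\{\pi(1-\pi)\}^k}.$$

It is non-zero because $\pi\ne1/2$. For odd $k$, it changes sign when $\pi$ is replaced by $1-\pi$.

Next, uniformly for $0\le\nu-\pi=O(n^{(\gamma-1)/2})$,

$$\log K^*=-nJ(\nu)+O(\log n).\tag{23}$$

The upper bound is Chernoff's inequality, $K^*\le e^{-nJ(\nu)}/\{1-t(\nu)h_n\}$. For the lower bound, tilt the weights by $e^{-t(\nu)S}$, where $S=\sum_iW_i\epsilon_i$. Then $S$ has mean 0 and variance of order $n$, and its summands have bounded third moments. For a large constant $A$, the Berry–Esseen theorem gives the event $\{-A\le S\le0\}$ tilted probability at least $n^{-1/2}$. Hence $K^*\ge e^{-nJ(\nu)-At(\nu)}n^{-1/2}$.

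Let $\nu_n>\pi$ solve $nJ(\nu_n)=n^\gamma$, so that $\nu_n-\pi\asymp n^{(\gamma-1)/2}$. Since the weights are non-negative, $K^*$ is non-increasing in $\nu$. Thus $\{K^*\le\alpha_n\}=\{\nu\ge\nu_n^*\}$ for some multiple $\nu_n^*$ of $1/n$.

Near $\nu_n$, both $nJ'$ and $nI'$ have order $n^{(1+\gamma)/2}$. So (23) gives $nI(\nu_n^*)=nI(\nu_n)+O(\log n)$. Using the binomial estimate $\log P(\nu\ge\nu_n^*)=-nI(\nu_n^*)+O(\log n)$, we obtain

$$\log\frac{P(K^*\le\alpha_n)}{\alpha_n}=n\{J(\nu_n)-I(\nu_n)\}+O(\log n).$$

By (22), the first term has the sign of $C_\pi$ and has order $n^{1-k(1-\gamma)/2}$. This exponent is positive when $\gamma>1-2/k$, which proves (b). □

## References

Bahadur, R. R. and Savage, L. J. (1956), "The nonexistence of certain statistical procedures in nonparametric problems," *The Annals of Mathematical Statistics*, 27, 1115–1122.

Berger, R. L. and Boos, D. D. (1994), "P values maximized over a confidence set for the nuisance parameter," *Journal of the American Statistical Association*, 89, 1012–1016.

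Bickel, P. J., Ritov, Y., and Tsybakov, A. B. (2009), "Simultaneous analysis of Lasso and Dantzig selector," *The Annals of Statistics*, 37, 1705–1732.

Boucheron, S., Lugosi, G., and Massart, P. (2013), *Concentration Inequalities*, Oxford University Press.

Cai, T. T. and Guo, Z. (2017), "Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity," *The Annals of Statistics*, 45, 615–646.

Das, D. and Lahiri, S. N. (2019), "Distributional consistency of the lasso by perturbation bootstrap," *Biometrika*, 106, 957–964.

Fan, J., Hall, P., and Yao, Q. (2007), "To how many simultaneous hypothesis tests can normal, Student's t or bootstrap calibration be applied?" *Journal of the American Statistical Association*, 102, 1282–1288.

Gaffke, N. (2005), "Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable," *Mathematical Methods of Statistics*, 14, 451–467.

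Javanmard, A. and Montanari, A. (2014), "Confidence intervals and hypothesis testing for high-dimensional regression," *Journal of Machine Learning Research*, 15, 2869–2909.

Liu, W. and Shao, Q.-M. (2014), "Phase transition and regularized bootstrap in large-scale t-tests with false discovery rate control," *The Annals of Statistics*, 42, 2003–2025.

Lovász, L. and Vempala, S. (2007), "The geometry of logconcave functions and sampling algorithms," *Random Structures and Algorithms*, 30, 307–358.

Ming, J., Ramdas, A., Shen, Y., Wang, R., and Waudby-Smith, I. (2026), "A triply efficient finite-sample confidence interval for bounded means," arXiv:2607.18661.

Mourtada, J. (2023), "Universal coding, intrinsic volumes, and metric complexity," arXiv preprint.

Mykland, P. A. (1995), "Dual likelihood," *The Annals of Statistics*, 23, 396–421.

Newton, M. A., Polson, N. G., and Xu, J. (2021), "Weighted Bayesian bootstrap for scalable posterior distributions," *Canadian Journal of Statistics*, 49, 421–437.

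Newton, M. A. and Raftery, A. E. (1994), "Approximate Bayesian inference with the weighted likelihood bootstrap," *Journal of the Royal Statistical Society, Series B*, 56, 3–48.

Ng, T. L. and Newton, M. A. (2018), "Weighted Lasso Bootstrap," manuscript.

Ng, T. L. and Newton, M. A. (2022), "Random weighting in LASSO regression," *Electronic Journal of Statistics*, 16, 3430–3481.

Owen, A. B. (1988), "Empirical likelihood ratio confidence intervals for a single functional," *Biometrika*, 75, 237–249.

Rubin, D. B. (1981), "The Bayesian bootstrap," *The Annals of Statistics*, 9, 130–134.

van de Geer, S., Bühlmann, P., Ritov, Y., and Dezeure, R. (2014), "On asymptotically optimal confidence regions and tests for high-dimensional models," *The Annals of Statistics*, 42, 1166–1202.

Vitale, R. A. (1996), "The Wills functional and Gaussian processes," *The Annals of Probability*, 24, 2172–2178.

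Vlassis, N. and Thomas, P. S. (2026), "An exact distribution-free test for means of nonnegative random variables," arXiv preprint.

Yiu, A., Fong, E., Holmes, C., and Rousseau, J. (2023), "Semiparametric posterior corrections," arXiv preprint.

Zhang, C.-H. and Zhang, S. S. (2014), "Confidence intervals for low dimensional parameters in high dimensional linear models," *Journal of the Royal Statistical Society, Series B*, 76, 217–242.
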